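# Lower Bounds for Interactive Recommendation Near Every Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the interactive model of recommendation, $n$ players estimate their binary preferences for $m$ objects by probing a few objects each and publishing the results. Known algorithms bound the error of a player $p$ in terms of $D_p(k)$, the distance from $p$ to its $k$th nearest player. Here $k$ is about $m/T$ for a budget of $T$ probes. We determine how much a knowledge of all distances between players can improve on this benchmark.

Let $k=\lfloor m/(40T)\rfloor$ be between $1$ and $n$, and let $\lambda=1+\ln\min\{k,n/k\}$. We show that *every* input can be perturbed, changing each distance by at most an $\varepsilon$ fraction plus $O(\log n)$, so that *every* player makes $\Omega(\varepsilon D_p(k)/\lambda)-O(\log n)$ errors. Alternatively, for any integer $\ell\ge1$, a $k^{-1/\ell}$ fraction of the players can be forced to make $\Omega(\varepsilon D_p(k)/\ell)-O(\log n)$ errors. This holds even if the algorithm knows the unperturbed input.

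We also give a non-adaptive algorithm and a family of inputs on all of whose perturbations the benchmark is beaten. For fixed $\varepsilon$, $m=n$ a large power of two, and $\ln^2n\le T\le n/\ln^2n$, they show that the factor $\lambda$ is optimal up to a constant. So is the exponent $1/\ell$, if also $T\ge n^{\Omega(1)}$.

## 1 Introduction

A user who can try only a few products must rely on the reports of other users. If each user tries $T$ out of $m$ products, then it takes $m/T$ users to try them all. It is therefore natural to compare a user's error with the diameter of the tightest group of about $m/T$ users to which she belongs. Alon, Awerbuch, Azar and Patt-Shamir [4] introduced this benchmark. They showed that for groups of linear size it can be met up to a constant factor, with polylogarithmic overhead in time and with no assumption on the preferences.

The resulting output is described in [4] as close to the best possible. The justification is a worst-case one: there are communities in which even perfect coordination achieves nothing better. This says little about any given population. Tastes may overlap, form hierarchies, or vary along many independent directions. An algorithm that knows how similar every two users are might combine the reports of distant users, and predict much better than any single community can.

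In this paper we bound this advantage for every population, and we construct populations for which the bound is attained. For the worst-off user, the advantage is at most a constant factor. For the typical user it can be logarithmic, but no larger. These statements concern errors above $\log n$, and knowledge of the distances up to a fixed relative error.

### 1.1 Problem Statement and Results

**Statement of the problem.** We use the model of [4]. An input is a matrix $V\in\{0,1\}^{n\times m}$, with $n\ge 2$, whose row $v(p)$ holds the preferences of player $p$. In one round, each player may probe one entry of its own row and post the result on a public billboard. After $T$ rounds, each player $p$ outputs a vector $w(p)\in\{0,1\}^m$. Its *error*, $\mathrm{err}(p)$, is the Hamming distance between $w(p)$ and its row. Algorithms may use shared randomness, and computation is free.

Let $d(p,q)$ be the Hamming distance between $v(p)$ and $v(q)$. For $1\le k\le n$ define
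$$D_p(k)=\min\bigl\{D:\ |\{q: d(p,q)\le D\}|\ge k\bigr\}.$$
The least diameter of a set of $k$ players containing $p$ is between $D_p(k)$ and $2D_p(k)$. Thus $D_p(k)$ is the benchmark of [4], up to a factor of two.

**Evaluating an algorithm near an input.** No lower bound holds for a single input, since the answer can be built into the algorithm. We therefore require an algorithm to handle all inputs with nearly the same distances.

**Definition 1.1** *Let $0<\varepsilon\le1$. An input $V'\in\{0,1\}^{n\times m}$, with distances $d'$, is an* $\varepsilon$-copy *of $V$ if for all players $p,q$,*
$$|d'(p,q)-d(p,q)|\le \varepsilon\, d(p,q)+6\ln n .$$

Throughout, $D_p(k)$ refers to $V$. Its value in an $\varepsilon$-copy differs by at most $\varepsilon D_p(k)+6\ln n$.

**Theorem 1.1 (Main result)** *Let $V$ be any input and let $0<\varepsilon\le1$. Suppose that $k=\lfloor m/(40T)\rfloor$ satisfies $1\le k\le n$. Put $\lambda=1+\ln\min\{k,n/k\}$ and $c=10^{-4}$. For each statement below there is a distribution on $\varepsilon$-copies of $V$ under which, for every $T$-round algorithm, the statement holds with probability at least $1-1/n$.*

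*(a) Every player $p$ has $\mathrm{err}(p)\ge c\,\varepsilon D_p(k)/\lambda-41\ln n$.*

*(b) For a given integer $\ell\ge1$, at least $n\,k^{-1/\ell}$ players $p$ have $\mathrm{err}(p)\ge c\,\varepsilon D_p(k)/\ell-41\ln n$.*

*(c) A given player $p$ has $\mathrm{err}(p)\ge c\,\varepsilon D_p(k)-41\ln n$.*

The algorithm may be adaptive and centralized, and it may know $V$. Part (c), the easiest, addresses the stretch of [4], which is a maximum over the members of a community. Parts (a) and (b) limit what can be gained by giving up on some of the players. For example, if $m=n$ and $T$ is polylogarithmic, then $\lambda=O(\log\log n)$.

The losses in (a) and (b) are necessary.

**Theorem 1.2** *Let $m=n$ be a sufficiently large power of two, let $\ln^2n\le T\le n/\ln^2n$, and let $k,\lambda$ be as above. There is an input $V$, with $D_p(k)=\Theta(n)$ for all $p$, and a non-adaptive $T$-round algorithm such that on every $1$-copy of $V$, with probability at least $1-4/n^2$:*

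*(a) the average error of the players is $O(n/\lambda)$;*

*(b) for every $\ell\ge1$, only $O(n\,e^{-\Omega(\lambda/\ell)})$ players have $\mathrm{err}(p)\ge D_p(k)/\ell$. If $T\ge n^{\Omega(1)}$, this number is $O(n\,k^{-\Omega(1/\ell)})$.*

The same algorithm serves for all inputs, and it is not told $V$. Although its gain in accuracy is only logarithmic, its gain in time can be much larger. A community of $\sqrt n$ players needs $\sqrt n$ rounds to probe $n$ objects, and yet we have the following.

**Theorem 1.3** *Fix an integer $\ell\ge1$, and let $m=n$ be a sufficiently large power of two. There is an input $V$ such that on every $1$-copy of $V$, the same algorithm with $T=(\log n)^{O(\ell)}$ achieves, with probability at least $1-4/n^2$, error at most $D_p(\lceil\sqrt n\rceil)/\ell$ for all but $n^{1-\Omega(1/\ell^2)}$ players $p$.*

**Our techniques and paper organization.** Section 2 discusses earlier work. In Section 3 we show that a small set of players is unlikely to notice that all its members' grades for one random object were flipped. This reduces Theorem 1.1 to covering players many times by small sets that seldom separate nearby players. Section 4 builds such a cover for all players from random partitions. Section 5 builds deeper covers for fewer players. Section 6 presents Algorithm Metric_Fit. Its analysis rests on Lemma 6.1, which gives exponential tails for the row norms of a matrix that has small spectral norm and varies slowly along a suitable graph. Section 7 applies the algorithm to hypercubes and proves Theorems 1.2 and 1.3.

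## 2 Related work

**Interactive model.** The model is due to Drineas et al. [12]. Awerbuch et al. [7] reconstruct the preferences of communities of identical players. For a community of $\alpha n$ players and diameter $D$, with both parameters known, Theorem 5.4 of [4] gives error $O(D/\alpha)$ in $O(\lceil m/n\rceil\alpha^{-2}\log^{7/2}n)$ rounds. Gilbert et al. [14] obtain error $O(D)$ in $\alpha^{-1}\,\mathrm{polylog}\,n$ rounds for $m=n$, and they also tolerate dishonest players. Nisgav and Patt-Shamir [22] give further improvements in probe complexity.

Hence, for $m=n$, the error $O(D_p(k))$ is attainable in $T\cdot\mathrm{polylog}\,n$ rounds. We do not study this overhead in time. The arguments for the optimality of the benchmark in [4, 14] concern specially chosen hard inputs. To our knowledge, no earlier lower bound in this model applies to an arbitrary pattern of distances. Lower bounds such as those of Bresler and Karzand [9] concern regret under random user types.

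**Non-interactive model.** Spectral methods use the fact that a rescaled random sample of a matrix approximates it in spectral norm [1, 8]. Metric_Fit uses this fact too, and adds constraints on the distances between rows. Its analysis involves the number of small Laplacian eigenvalues of a graph, known as threshold rank [5]. On the hypercube, our bound on the average error corresponds to the low-degree learning of Linial et al. [19]. For the tail bound we adapt the exponential weights used to prove decay of eigenfunctions [2] and concentration from a spectral gap [3].

**Bounds for every graph.** The closest lower bounds in spirit are those for active learning of one labeling of a known graph, by Cesa-Bianchi et al. [11] and by Guillory and Bilmes [15]. There too, the adversary alters unqueried sets with small boundary. Those works constrain the total cut size and count the total number of mistakes. Here every pairwise distance must be preserved, probes can be moved adaptively among $m$ labelings, and each player's error is bounded in terms of its own $D_p(k)$. Fixing a structure and taking the worst input consistent with it also underlies universal optimality in distributed computing [16].

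**Metric decompositions.** We use the random partition of Calinescu et al. [10], analyzed as in [13], the bit sampling of Indyk and Motwani [17], and the ball growing of Awerbuch [6]. Choosing a scale at each point according to the sizes of balls is reminiscent of measured descent [18]. The form of Theorem 1.1(b) is that of Ramsey partitions [21].

## 3 The High-Level Argument and a Basic Building Block

**Notation.** In Sections 3–5 we fix $V,T,k,\lambda,\varepsilon$ as in Theorem 1.1, and write $D_p=D_p(k)$. By definition, fewer than $k$ players are at distance less than $D_p$ from $p$. By the triangle inequality, $|D_p-D_q|\le d(p,q)$.

A set of players is *small* if it has at most $4k$ members. The members of a small set make at most $m/10$ probes in total. For a family $\mathcal Z$ of small sets, with repetitions allowed, let $\mathrm{cov}(p)$ be the number of sets containing $p$. Let $\mathrm{sep}(p,q)$ be the number of sets that *separate* $p$ and $q$, that is, contain exactly one of them. We call $\mathcal Z$ *admissible* if for all $p,q$,
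$$\mathrm{cov}(p)\le m/30\qquad\text{and}\qquad \mathrm{sep}(p,q)\le\varepsilon\, d(p,q)+6\ln n .$$

We use the Chernoff bound in the following form. If $X$ is a sum of independent $0/1$ variables, $\mu=E X$ and $a\ge0$, then
$$\Pr[X\ge2\mu+a]\le e^{-a},\qquad \Pr[X\le\mu/2-a]\le e^{-a}. \tag{1}$$
Both follow by applying Markov's inequality to $e^{\pm X}$.

**The plan.** We first show that an admissible family forces an error of about $\mathrm{cov}(p)/4$ on each player $p$. Each part of Theorem 1.1 then follows by constructing a suitable family.

### 3.1 Hiding from small sets: Procedure Hide

> (1) Choose objects $j_1,\dots,j_s$ independently and uniformly.
>
> (2) For $i=1,\dots,s$, flip the entry $(p,j_i)$ of $V$ for every $p\in Z_i$.
>
> (3) Return the resulting matrix $V'$.

Figure 1: Procedure Hide, for a family $\mathcal Z=(Z_1,\dots,Z_s)$.

**Theorem 3.1** *If $\mathcal Z$ is admissible, then* Hide *always returns an $\varepsilon$-copy of $V$. For every $T$-round algorithm run on this copy, with probability at least $1-1/n$, all players satisfy $\mathrm{err}(p)\ge\mathrm{cov}(p)/4-40\ln n$.*

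**Proof:** The flips for $Z_i$ change the distance between $p$ and $q$ by one if $Z_i$ separates them, and otherwise leave it unchanged. This proves the first claim.

For the second claim, fix the coins of the algorithm, and order the probes within each round by player. For each $i$, list the distinct objects probed by members of $Z_i$, in the order in which they are first probed by such a member. The list has length at most $\tau=\lfloor m/10\rfloor$. When the run ends, append the remaining objects in increasing order. Let $r_i$ be the position of $j_i$ in the completed list.

The vector $(r_1,\dots,r_s)$ determines the run. Indeed, the answer to a probe $(q,j)$ is $V_{qj}$, flipped once for each $i$ such that $q\in Z_i$ and $j$ has position $r_i$ in list $i$. This position is known when the probe is made. Hence $(r_i)$ determines the completed lists, and therefore it determines $(j_i)$. So the map $(j_i)\mapsto(r_i)$ is a bijection of $[m]^s$, and the $r_i$ are independent and uniform.

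Call $i$ *hidden* if $r_i>\tau$. Fix a player $p$, let $h=\mathrm{cov}(p)$, and let $u$ be the number of hidden $i$ with $p\in Z_i$. Each index is hidden independently with probability at least $0.9$. By Hoeffding's inequality, $\Pr[u<0.8h]\le e^{-h/50}$.

Condition on the set of hidden indices and on $r_i$ for all other indices. A hidden index affects no answer, so this fixes the run, the lists and $w(p)$. The hidden $j_i$ remain independent, each uniform on a set of at least $0.9m$ objects.

Apply to $v(p)$ first the flips that are not hidden, and then the $u$ hidden flips one by one. If the distance to $w(p)$ is at least $2h$ before the hidden flips, then $\mathrm{err}(p)\ge h$. Otherwise the distance stays below $3h\le m/10$ throughout. In that case each hidden flip decreases it with conditional probability at most $1/9$, and increases it otherwise. The number of decreases is thus stochastically dominated by $\mathrm{Bin}(h,1/9)$. It exceeds $h/4$ with probability at most $e^{-2(5/36)^2h}\le e^{-h/50}$.

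Altogether, with probability at least $1-2e^{-h/50}$,
$$\mathrm{err}(p)\ge0.8h-2\cdot h/4\ge h/4 .$$
There is nothing to prove for players with $h\le160\ln n$. For the others, the union bound gives failure probability at most $2n\cdot n^{-3}\le1/n$. ∎

## 4 Covering All Players: Procedure Cells

The radii $D_p$ may vary widely, so we treat each scale separately. For a power of two $\Delta$ with $1\le\Delta\le m$, let
$$P_\Delta=\{p:\ \Delta/2\le D_p<4\Delta\}.$$
Each player belongs to at most three of these sets. Procedure Cells (Figure 2) produces disjoint small subsets of $P_\Delta$. Its last step randomizes the boundary between scales, so that this boundary seldom separates nearby players.

> (1) Partition $P_\Delta$ as follows.
>
> (1a) If $k\le n/k$, choose $\rho$ uniformly in $(0,\Delta/4)$ and, independently, a uniformly random order of all $n$ players. Assign each $p\in P_\Delta$ to the first player within distance $\rho$ of $p$. Players with the same assignment form a part.
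>
> (1b) If $k>n/k$, select each object independently with probability $1-e^{-\lambda/\Delta}$. Players that agree on all selected objects form a part.
>
> (2) Discard the parts with more than $4k$ players.
>
> (3) Choose $\theta$ uniformly in $[1/2,1]$ and let $Q=\{p:\theta\Delta\le D_p<4\theta\Delta\}$. Return the intersections of the remaining parts with $Q$.

Figure 2: Procedure Cells at scale $\Delta$.

### 4.1 Analysis of Cells

**Lemma 4.1** *Procedure* Cells *has the following properties.*

*(i) If $\Delta\le D_p<2\Delta$, then some returned set contains $p$ with probability at least $1/2$.*

*(ii) For any players $p,q$, some returned set separates them with probability at most $11\lambda\, d(p,q)/\Delta$.*

**Proof:** (i) Such a player always belongs to $Q$, so it suffices to show that its part survives Step 2. In Step 1a, every member of this part is within distance $2\rho<D_p$ of $p$, so the part has fewer than $k$ members. In Step 1b, a player $q\in P_\Delta$ joins the part with probability $e^{-\lambda d(p,q)/\Delta}$. The expected size of the part is then at most $k+ne^{-\lambda}\le2k$, and Markov's inequality applies.

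(ii) We first show that Step 1 puts $p,q\in P_\Delta$ in different parts with probability at most $8\lambda\,d(p,q)/\Delta$. For Step 1b this follows from $1-e^{-x}\le x$.

For Step 1a, let $z_1,z_2,\dots$ be the players at distance less than $\Delta/4$ from $\{p,q\}$, in nondecreasing order of this distance. There are fewer than $2k$ of them. Suppose that $p$ and $q$ get different assignments. Among the players within distance $\rho$ of $\{p,q\}$, let $z_i$ be the first in the random order. Then $z_i$ is within distance $\rho$ of exactly one of $p,q$, and it precedes $z_1,\dots,z_{i-1}$. For fixed $i$, these two events are independent and have probabilities at most $4d(p,q)/\Delta$ and $1/i$. Summing over $i$ gives at most
$$4(1+\ln 2k)\,d(p,q)/\Delta\le8\lambda\, d(p,q)/\Delta .$$

Now let $p,q$ be arbitrary. If a returned set separates them, then either both lie in $Q\subseteq P_\Delta$ and are in different parts, or exactly one lies in $Q$. The latter requires $\theta\Delta$ or $4\theta\Delta$ to fall between $D_p$ and $D_q$. This has probability at most $(2+\frac12)|D_p-D_q|/\Delta\le3d(p,q)/\Delta$. Since $\lambda\ge1$, the claim follows. ∎

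**Proof of Theorem 1.1(a):** For each $\Delta$, run Cells independently $M_\Delta=\lfloor\varepsilon\Delta/(300\lambda)\rfloor$ times. Let $\mathcal Z$ consist of all returned sets. A player is covered at most once per run and at no more than three scales, so $\mathrm{cov}(p)\le m/100$.

A pair $p,q$ can be separated at no more than six scales. By Lemma 4.1(ii), the expected number of runs that separate it is at most $\frac{66}{300}\varepsilon d(p,q)\le\varepsilon d(p,q)/4$. Each run contributes at most two separating sets. By (1), except with probability $n^{-3}$,
$$\mathrm{sep}(p,q)\le2\bigl(\varepsilon d(p,q)/2+3\ln n\bigr)=\varepsilon d(p,q)+6\ln n .$$

If $D_p>0$, take $\Delta$ with $\Delta\le D_p<2\Delta$. By Lemma 4.1(i) and (1), except with probability $n^{-3}$,
$$\mathrm{cov}(p)\ge\frac{M_\Delta}4-3\ln n\ge\frac{\varepsilon D_p}{2400\lambda}-\frac14-3\ln n .$$
The last bound is trivial if $D_p=0$.

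There are at most $n^2$ bad events, so some outcome avoids all of them. The corresponding family is admissible, and Theorem 3.1 completes the proof. ∎

## 5 Covering Fewer Players More Often: Procedure Cores

Put $\eta=\varepsilon/30$. For a nonempty set $K$ of players and $0\le s\le m$, let
$$\varphi(p)=\max\{0,\ s-d(p,K)\}.$$
The *cone of radius $s$ over $K$* is the family of sets $\{p:\eta\varphi(p)\ge t\}$, for $t=1,\dots,\lfloor\eta s\rfloor$. All members of these sets are at distance less than $s$ from $K$. For a single cone,
$$\mathrm{cov}(p)=\lfloor\eta\varphi(p)\rfloor\le m/30,\qquad \mathrm{sep}(p,q)=|\mathrm{cov}(p)-\mathrm{cov}(q)|\le\eta\, d(p,q)+1. \tag{2}$$

**Proof of Theorem 1.1(c):** Take the cone of radius $D_p$ over $\{p\}$. Its sets have fewer than $k$ members, so it is admissible by (2). It has $\mathrm{cov}(p)\ge\varepsilon D_p/30-1$. Apply Theorem 3.1. ∎

For part (b) we need many cones that do not meet. Their bases are chosen by Procedure Cores (Figure 3).

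> (1) Let $A$ be the set of all players.
>
> (2) While some $p\in A$ has $D_p>0$:
>
> (2a) Choose $z\in A$ with the largest $D_z$, and put $s=D_z/(3\ell)$.
>
> (2b) For $0\le i\le\ell$, let $B_i=\{q\in A: d(z,q)\le2is\}$. Choose $i<\ell$ with $|B_{i+1}|\le k^{1/\ell}|B_i|$.
>
> (2c) Output the *core* $B_i$ with radius $s$, and remove $B_{i+1}$ from $A$.

Figure 3: Procedure Cores with parameter $\ell$.

### 5.1 Analysis of Cores

**Proof of Theorem 1.1(b):** Since $2\ell s<D_z$, we have $1\le|B_0|\le|B_\ell|<k$. Hence the index in Step 2b exists. Let $\mathcal Z$ be the union of the cones over the cores, each with its own radius. The sets of a cone lie within distance $(2\ell-1)s<D_z$ of the corresponding $z$, so they are small.

Let a core $K$ with radius $s$ be output before a core $K'$ with radius $s'$, and let $\varphi,\varphi'$ be their functions. Then $s'\le s$ by Step 2a, and $d(K,K')>2s\ge s+s'$ by Step 2c. If $\varphi(p)>0$ and $\varphi'(q)>0$, then
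$$d(p,q)\ge d(K,K')-d(p,K)-d(q,K')>\varphi(p)+\varphi'(q).$$
In particular $p\ne q$, so at most one of the functions is positive at any player. For a pair as above, we get $\mathrm{sep}(p,q)\le\eta(\varphi(p)+\varphi'(q))\le\eta\, d(p,q)$. Every other pair meets at most one cone, and (2) applies. Thus $\mathcal Z$ is admissible.

A player $p$ in a core has $D_p\le D_z$, so $\mathrm{cov}(p)=\lfloor\eta s\rfloor\ge\varepsilon D_p/(90\ell)-1$. The same lower bound holds trivially for the players left in $A$ at the end, since they have $D_p=0$. Each core contains at least a $k^{-1/\ell}$ fraction of the players removed with it. So the bound holds for at least $nk^{-1/\ell}$ players, and Theorem 3.1 completes the proof. ∎

## 6 Algorithm Metric_Fit

From now on $m=n$ and $T\le n$. For a matrix $H$, we write $H_p$ for its row $p$, $\|H\|$ for its spectral norm, and $\|H\|_F$ for its Frobenius norm.

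The algorithm (Figure 4) spends half of its budget on upper bounds for all distances, and the other half on a random sample of entries. It then looks for a matrix consistent with both. All probes are chosen in advance, and Step 3 is a convex feasibility problem.

> (1) Choose $t=\lfloor T/2\rfloor$ objects independently and uniformly. All players probe them. If $p$ and $q$ differ on $X_{pq}$ of these $t$ samples, set $\hat d(p,q)=\frac{2n}{t}(X_{pq}+4\ln n)$.
>
> (2) Each player probes each object independently with probability $\pi=T/(8n)$. Let $Y_{pj}$ be the observed value divided by $\pi$ if $(p,j)$ is probed in this step, and $0$ otherwise.
>
> (3) Find, by a rule common to all players, a matrix $G\in[0,1]^{n\times n}$ such that $\|G-Y\|\le10n\sqrt{\ln n/T}$ and $\|G_p-G_q\|_1\le\hat d(p,q)$ for all $p,q$.
>
> (4) Player $p$ outputs $G_p$, with each entry rounded to a nearest integer.

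Figure 4: Algorithm Metric_Fit. If some player would make more than $T/2$ probes in Step 2, or if no $G$ exists, the algorithm stops with arbitrary outputs.

### 6.1 Analysis of Metric_Fit

The difference between $G$ and the input has small spectral norm, and its rows are close for players that are close. The next lemma converts these two properties into bounds on its rows.

Let $\Gamma$ be a $\nu$-regular graph on the players, with $\nu\ge1$, adjacency matrix $A_\Gamma$ and Laplacian $\mathcal L=I-A_\Gamma/\nu$. For $0<\gamma\le1$, call $\Gamma$ an *$(R,\gamma)$-graph* if $\mathcal L$ has at most $R$ eigenvalues smaller than $\gamma$, counted with multiplicity. Note that $R\ge1$.

**Lemma 6.1** *Let $\Gamma$ be an $(R,\gamma)$-graph, let $L>0$ and $W\ge1$, and let $H\in[-1,1]^{n\times n}$. Suppose that $\|H_p-H_q\|_1\le L/2$ on every edge $pq$, and that $RW\|H\|^2\le nL$. Then $h(p)=\|H_p\|_2^2$ has the following properties.*

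*(i) $|h(p)-h(q)|\le L$ on every edge.*

*(ii) The average of $h$ is at most $6L/\gamma$.*

*(iii) For every $s\ge0$, at most $2n\,e^{12/\sqrt\gamma}\max\{e^{-s\sqrt\gamma},1/W\}$ players have $h(p)\ge sL$.*

**Proof:** For $x,y\in[-1,1]$, both $|x^2-y^2|$ and $(x-y)^2$ are at most $2|x-y|$. This gives (i), and also $\|H_p-H_q\|_2^2\le L$ on every edge.

Define weights that emphasize the rows of large norm:
$$\omega(p)=\min\{e^{\sqrt\gamma\,h(p)/L},\,W\},\qquad u(p)=\sqrt{\omega(p)} .$$
Let $F$ be the matrix with rows $F_p=u(p)H_p$. Let $\Pi$ be the orthogonal projection on the eigenvectors of $\mathcal L$ with eigenvalues smaller than $\gamma$. Every $y\in\mathbb R^n$ satisfies $\|y\|_2^2\le\|\Pi y\|_2^2+y^{\mathsf T}\mathcal Ly/\gamma$. Summing over the columns of $F$ gives
$$\sum_p\omega(p)h(p)=\|F\|_F^2\le\|\Pi F\|_F^2+\frac1{\gamma\nu}\sum_{pq\in E(\Gamma)}\|F_p-F_q\|_2^2 . \tag{3}$$

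Since $\Pi$ has rank at most $R$ and $1\le\omega\le W$, the first term satisfies
$$\|\Pi F\|_F^2\le R\|F\|^2\le RW\|H\|^2\le nL\le\frac L\gamma\sum_p\omega(p).$$

For the second term, consider an edge $pq$ with $u(p)\ge u(q)$. By (i), $\ln u(p)-\ln u(q)\le\sqrt\gamma/2$, and hence $u(p)-u(q)\le\sqrt\gamma\,u(p)/2$. Writing
$$F_p-F_q=(u(p)-u(q))H_p+u(q)(H_p-H_q),$$
we obtain
$$\|F_p-F_q\|_2^2\le\frac\gamma2\,\omega(p)h(p)+2L\,\omega(q).$$
Each player lies on $\nu$ edges. So the second term in (3) is at most $\frac12\sum_p\omega(p)h(p)+\frac{2L}\gamma\sum_p\omega(p)$. Substituting both bounds and rearranging,
$$\sum_p\omega(p)h(p)\le\frac{6L}\gamma\sum_p\omega(p). \tag{4}$$

The hypotheses remain true if $W$ is replaced by $1$. In that case $\omega\equiv1$, and (4) is (ii).

For general $W$, inequality (4) and Markov's inequality show that the players with $h(p)\le12L/\gamma$ carry at least half of the total weight. Each of them has weight at most $e^{12/\sqrt\gamma}$. Therefore $\sum_p\omega(p)\le2ne^{12/\sqrt\gamma}$. A player with $h(p)\ge sL$ has weight at least $\min\{e^{s\sqrt\gamma},W\}$, and (iii) follows. ∎

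We can now state the guarantee of the algorithm. The graph appears only in the analysis.

**Theorem 6.2** *Let $0<\delta\le n$ and $W\ge1$. Suppose that there is an $(R,\gamma)$-graph in which adjacent players have input vectors at distance at most $\delta$, and that*
$$48\,RW\,\frac n\delta\,\ln n\le T\le n .$$
*Then with probability at least $1-4/n^2$, the errors of* Metric_Fit *satisfy $\mathrm{err}(p)\le f(p)$ for a function $f$ with the following properties.*

*(i) $|f(p)-f(q)|\le48\delta$ on every edge.*

*(ii) The average of $f$ is at most $288\,\delta/\gamma$.*

*(iii) For every $s\ge0$, at most $2n\,e^{12/\sqrt\gamma}\max\{e^{-s\sqrt\gamma},1/W\}$ players have $f(p)\ge48s\delta$.*

**Proof:** Denote the input by $V'$ and its distances by $d'$. Note that $T\ge48\ln n$ and $t\ge T/3$. Apply (1) with $a=4\ln n$ to each $X_{pq}$. Except with probability $n^{-2}$, all pairs satisfy
$$d'(p,q)\le\hat d(p,q)\le4d'(p,q)+\frac{16n\ln n}t\le4d'(p,q)+\delta . \tag{5}$$
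Again by (1), the probability that some player exceeds its budget in Step 2 is at most $ne^{-T/4}\le n^{-2}$. Below we regard $Y$ as defined whether or not this happens.

We use the matrix Bernstein inequality [23, Theorem 1.6]. Let $S_i$ be independent $n\times n$ random matrices with mean zero and $\|S_i\|\le B$. Suppose that $\|\sum_i E\,S_iS_i^{\mathsf T}\|$ and $\|\sum_i E\,S_i^{\mathsf T}S_i\|$ are at most $\sigma^2$. Then
$$\Pr\Bigl[\bigl\|\textstyle\sum_iS_i\bigr\|\ge x\Bigr]\le2n\exp\Bigl(-\frac{x^2/2}{\sigma^2+Bx/3}\Bigr).$$
Write $Y-V'$ as a sum of $n^2$ matrices, one for each entry. We may take $B=8n/T$ and $\sigma^2=8n^2/T$. For $x=10n\sqrt{\ln n/T}\le3n$, the denominator is at most $16n^2/T$. Hence $\|Y-V'\|\le x$, except with probability $2n^{-2}$.

Assume that none of these failures occurs. Then $V'$ satisfies the constraints of Step 3, so some $G$ is found. Let $H=G-V'$ and $L=12\delta$. By (5), every edge has $\|H_p-H_q\|_1\le5\delta+\delta=L/2$. Moreover, $\|H\|\le 2x$, and so
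$$RW\|H\|^2\le\frac{400\,RW\,n^2\ln n}T\le\frac{400}{48}\,n\delta\le nL .$$
Thus Lemma 6.1 applies. An entry that is rounded to the wrong value contributes at least $1/4$ to $h(p)$, so $f=4h$ has the required properties. ∎

## 7 Inputs on which the bounds are attained

Let $n$ be a large power of two, and write $n=a\cdot2^r\cdot b$ with positive integers $a,r,b$. We define an input $V(a,r,b)$. Its players are the triples $(i,x,j)\in[a]\times\{0,1\}^r\times[b]$. Informally, there are $a$ unrelated populations and $r$ genres. The vector $x$ records which genres a player likes, and each taste is shared by $b$ players.

On the first $n/2$ objects, the grades of $(i,x,j)$ form the $i$th word of the Hadamard code of length $n/2$. This code has $n/2\ge a$ words, at pairwise distance $n/4$. Among the other objects, fix $r$ disjoint blocks of size $g=\lfloor n/(2r)\rfloor$. The player gives grade $x_t$ to all objects of block $t$, and grade $0$ to any objects left over. For large $n$ we have $g\ge n/(3r)$ and $g\ge6\ln n$.

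Let $\Gamma$ join $(i,x,j)$ and $(i,x',j')$ whenever $x$ and $x'$ differ in exactly one coordinate. This graph is $rb$-regular.

We use the standard estimate $\sum_{t\le\beta r}\binom rt\le2^{\mathsf H(\beta)r}$ for $\beta\le1/2$, where $\mathsf H$ is the binary entropy. Note that $\mathsf H(1/25)<1/4$ and $\mathsf H(1/100)<1/12$.

**Lemma 7.1** *For large $n$, the input $V=V(a,r,b)$ has the following properties.*

*(i) If $b\,2^{r/4}<k\le n$, then $D_p(k)>gr/25\ge n/75$ for every $p$.*

*(ii) For $0<\gamma\le1$, $\Gamma$ is an $(R,\gamma)$-graph with $R=a\sum_{t<\gamma r/2}\binom rt$.*

*(iii) In every $1$-copy of $V$, adjacent players are at distance at most $\delta=3g$. This value satisfies $1\le n/\delta\le r$ when $r\ge2$.*

**Proof:** (i) Since $gr/25<n/4$, a player within distance $gr/25$ of $(i,x,j)$ has the same index $i$, and differs from it in at most $r/25$ genres. There are at most $b\,2^{r/4}$ such players.

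(ii) The normalized adjacency matrix of $\Gamma$ is the tensor product of the $a\times a$ identity, the normalized adjacency matrix of the $r$-cube, and the $b\times b$ matrix with all entries $1/b$. So the Laplacian spectrum consists of $a\binom rt$ copies of $2t/r$ for each $0\le t\le r$, and the remaining eigenvalues equal $1$.

(iii) Adjacent players are at distance $g$ in $V$, and hence at distance at most $2g+6\ln n\le3g$ in a $1$-copy. The bounds on $n/\delta$ follow from $n/(3r)\le g\le n/(2r)$. ∎

**Proof of Theorem 1.2:** Let $N=\min\{T,n/T\}$, so that $\ln^2n\le N\le\sqrt n$. Let $r=\lfloor2\log_2N\rfloor$, so that $N^2/2<2^r\le N^2\le n$. If $T\le\sqrt n$, take $a=1$ and $b=n/2^r$. Otherwise take $b=1$ and $a=n/2^r$. In both cases,
$$a\le\frac{2T}N,\qquad b\le\frac{2n}{TN}.$$
Let $V=V(a,r,b)$.

For large $n$ we have $n/(80T)\le k\le n/(40T)$. Hence $\min\{k,n/k\}=\Theta(N)$ and $\lambda=\Theta(r)$. Also $b\,2^{r/4}\le2n/(T\sqrt N)<k$. By Lemma 7.1(i), $D_p(k)=\Theta(n)$ for every $p$.

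We apply Theorem 6.2 to an arbitrary $1$-copy of $V$, with $\delta=3g$, $\gamma=1/50$ and $W=N^{1/6}$. By Lemma 7.1(ii), $R\le a\,2^{r/12}\le2TN^{-5/6}$. Using $\ln n\le\sqrt N$ and $r\le2\log_2N$, we get
$$48\,RW\,\frac n\delta\,\ln n\le96\,T\,r\,N^{-1/6}\le T$$
for large $n$. So the theorem applies, and the average error is $O(g)=O(n/\lambda)$. This proves (a).

A player with $\mathrm{err}(p)\ge D_p(k)/\ell$ has $f(p)\ge gr/(25\ell)=48s\delta$, where $s=r/(3600\ell)$. By Theorem 6.2(iii), the number of such players is
$$O\bigl(n\max\{e^{-\Omega(r/\ell)},\,N^{-1/6}\}\bigr)=O\bigl(n\,e^{-\Omega(\lambda/\ell)}\bigr).$$
If $T\ge n^{\Omega(1)}$, then $\ln(n/k)=\Omega(\ln n)$, and hence $\lambda=\Omega(\ln k)$. This proves (b). ∎

**Proof of Theorem 1.3:** Take $r=\log_2n$ and $V=V(1,r,1)$, so that $\Gamma$ is the $r$-cube. By Lemma 7.1(i), $D_p(\lceil\sqrt n\rceil)>gr/25$ for every $p$.

Put $s=21600\,\ell$ and $\gamma=2s/r$, which is at most $1$ for large $n$. By Lemma 7.1(ii), $R\le r^s$. So for large $n$, Theorem 6.2 applies to every $1$-copy of $V$, with $W=1$, $\delta=3g$ and
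$$T=\lceil48\,r^{s+1}\ln n\rceil=(\log n)^{O(\ell)}.$$
It yields a function $f\ge\mathrm{err}$ whose average is at most $y=432\,gr/s$, and which changes by at most $144g$ along each edge of the cube.

By the bounded differences inequality [20], a function on $\{0,1\}^r$ that changes by at most $L$ along each edge exceeds its average by $y$ or more on at most an $e^{-2y^2/(rL^2)}$ fraction of the points. Here this fraction is $e^{-18r/s^2}=n^{-\Omega(1/\ell^2)}$. Every other player has
$$\mathrm{err}(p)\le2y=\frac{gr}{25\ell}<\frac{D_p(\lceil\sqrt n\rceil)}\ell .\qquad ∎$$

**Remark:** For $T=n^{o(1)}$ we have not determined the best exponent in Theorem 1.1(b). For fixed $\varepsilon$ and $\ell$ and polylogarithmic $T$, that theorem forces $n^{1-O(1/\ell)}$ exceptional players, while Theorem 1.3 leaves up to $n^{1-\Omega(1/\ell^2)}$. The tightness of Theorem 1.1(a) holds throughout the range of Theorem 1.2.
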